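# The Query Complexity of Optimizing a Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownian motion is the oldest prior in Bayesian optimization, yet the number of noiseless evaluations needed to come within $\varepsilon$ of its maximum has remained unknown. The available lower and upper bounds have orders $\log(1/\varepsilon)\log\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. This paper determines the optimal expected number of evaluations, including the leading constant. For failure probability $\delta\le 1/2$ it is $(2+o(1))(1-\delta)\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)$, and for mean error $\varepsilon$ it is $(1+o(1))\log^2(1/\varepsilon)$. Both are attained by one algorithm that combines bisection with certification on a mesh fitted to the gap from the best observed value. With a hard budget of $n$ evaluations, the optimal mean error is $\exp(-\Theta(\sqrt n))$. Finally, we extend these results to the Matérn-1/2 prior.

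## 1. Introduction

In Bayesian optimization, a learner evaluates a random function at adaptively chosen points and tries to find a near-maximizer. Kushner (1964) posed this problem for Brownian motion, which remains the basic model of a rough objective. Its paths have local maxima in every interval, so the learner must rule out competing peaks at every scale.

Non-adaptive methods need order $\varepsilon^{-2}$ evaluations to reach error $\varepsilon$ (Ritter, 1990). Grill, Valko and Munos (2018) showed that $O(\log^2(1/\varepsilon))$ adaptive evaluations suffice in expectation, with failure probability $\varepsilon$, and left the optimality of this rate open. The best lower bound that we know of has order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ (Calvin, 2007).

A sharp answer must overcome two obstacles.

1. The usual optimistic algorithm is wasteful. A confidence bound that holds on all dyadic intervals costs a factor $\log(1/\varepsilon)$, although few intervals are ever visited. Halving an interval also overshoots the resolution that is needed.
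2. The cost of a path depends on its shape around the maximizer. The algorithm does not know this shape, but it can adapt both its queries and its stopping time to what it sees. A lower bound must allow for this without losing a constant factor.

### 1.1. Main Contributions

Write $L=\log(1/\varepsilon)$. Theorem 3 gives the following answers.

| Criterion | Optimal value |
|---|---|
| Expected queries for error at most $\varepsilon$ with probability $1-\delta$ | $(2+o(1))(1-\delta)\,L\log(L/\delta)$ |
| Expected queries for $L^p$ error at most $\varepsilon$ | $(p+o(1))\,L^2$ |
| Mean error with at most $n$ queries on every path | $\exp(-\Theta(\sqrt n))$ |

The first line holds uniformly over $\delta\in(0,1/2]$. At $\delta=\varepsilon$, it shows that the rate of Grill et al. is optimal and that the best constant is $2$. At constant $\delta$, it lowers their bound from order $L^2$ to order $L\log L$.

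For a hard budget, we show that mean error $\varepsilon$ needs at least $(3/2-o(1))L^2$ queries. Adaptive stopping therefore saves at least a third of the queries. We do not determine the exact constant for hard budgets.

The lower bounds (Theorem 1) hold for all randomized adaptive algorithms. The upper bounds (Theorem 2) are attained by one algorithm, which we call BAC for "bisect and certify". Section 7 extends the table to the Matérn-1/2 prior.

### 1.2. Related Work

The closest works study noiseless optimization under the Wiener measure. The lower bound of Calvin (2007) concerns a fixed number of evaluations. For that setting, Calvin, Hefter and Herzwurm (2017) give an algorithm whose $L^p$ error decays faster than any power of $n$. The algorithm of Grill et al. (2018) builds on optimistic optimization (Munos, 2011). We share its dyadic tree and its strategy of bounding the expected number of near-optimal grid points. Its guarantee concerns the expected number of queries and does not give the third line of the table. Describing the path near its extremum by Bessel processes is a standard tool in this area (Asmussen, Glynn and Pitman, 1995). Noisy evaluations (Wang, Tan and Scarlett, 2022) and smooth priors (de Freitas, Smola and Zoghi, 2012) lead to different rates.

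A second line of work expresses the cost of a search as an integral of an inverse power of the gap. See Hansen, Jaumard and Lu (1991) and Bachoc, Cesari and Gerchinovitz (2021) for Lipschitz functions. For the simple random walk, Odlyzko (1995) obtains a sharp constant by following a coarse search with a gap-dependent scan; see also Chassaing, Marckert and Yor (2003). In these problems a region can be excluded with certainty. For Brownian motion it never can, and the allocation of the remaining risk across scales determines the answer.

Finally, our algorithm spaces observations according to the squared gap, and our analysis spreads their cost over the stretch that they cover. Both devices are used for restless bandits by Slivkins and Upfal (2008) and Chen, Golrezaei and Bouneffouf (2023).

## 2. Preliminaries

**The objective.** Let $W$ be a standard Brownian motion on $[0,1]$, with maximum $M$ and almost surely unique maximizer $\tau$. The gap at $t$ is $G_t=M-W_t$. Logarithms are natural, and
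$$L=\log(1/\varepsilon),\qquad \ell=\log(L/\delta).$$
The letter $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate dependence on parameters. We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$.

**Algorithms and goal.** An algorithm chooses each query $t\in[0,1]$ as a measurable function of earlier answers and an independent random seed, and observes $W_t$. It stops after an almost surely finite number $N$ of queries and returns a point $\hat t$. Its simple regret is $\mathrm{reg}=G_{\hat t}$.

**Definition 1 (Query complexity).** With infima over all algorithms, let
$$\mathcal N(\varepsilon,\delta)=\inf\{\mathbb EN:\ \mathbb P(\mathrm{reg}>\varepsilon)\le\delta\},$$
$$\mathcal N_p(\varepsilon)=\inf\{\mathbb EN:\ \mathbb E\,\mathrm{reg}^p\le\varepsilon^p\},\qquad e_n=\inf\{\mathbb E\,\mathrm{reg}:\ N\le n\}.$$

**The posterior.** Suppose that the algorithm queries $t=1$, and regard $W_0=0$ as observed. The observed points cut $[0,1]$ into at most $N$ open intervals, called *cells*. Let $\mathcal F$ be generated by the seed and the final transcript. Given $\mathcal F$, the restrictions of $W$ to the cells are independent Brownian bridges, by induction on the number of queries. If a cell $J$ has endpoint values $y-a$ and $y-a'$ with $a,a'\ge0$, the reflection principle gives
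$$\mathbb P\big(\sup\nolimits_JW>y\mid\mathcal F\big)=\exp(-2aa'/|J|).\tag{1}$$

**The path around its maximizer.** We use the following classical result. Other standard facts about Brownian motion and Bessel processes can be found in Revuz and Yor (1999).

**Fact 1 (Denisov, 1984; Imhof, 1984).** The processes $G_{\tau-\tau t}/\sqrt\tau$ and $G_{\tau+(1-\tau)t}/\sqrt{1-\tau}$, $t\in[0,1]$, are Brownian meanders. They are independent of each other and of $\tau$, which has the arcsine law. The meander has density $\sqrt{\pi/2}/R_1$ with respect to the law of a three-dimensional Bessel process $R$ on $[0,1]$ started at $0$.

## 3. Query Lower Bound

Our first result bounds the number of queries on almost all successful runs.

**Theorem 1 (Lower bounds).** Fix $\eta>0$ and $p>0$.

(a) Uniformly over $\delta\in(0,1)$ and over algorithms with $\mathbb P(\mathrm{reg}>\varepsilon)\le\delta$,
$$\mathbb P\big(\mathrm{reg}\le\varepsilon,\ N\le(2-\eta)L\ell\big)\to0\quad\text{as }\varepsilon\to0.$$

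(b) Uniformly over algorithms with $\mathbb E\,\mathrm{reg}^p\le\varepsilon^p$,
$$\mathbb P\big(N\le(p-\eta)L^2\big)\to0\quad\text{as }\varepsilon\to0.$$

(c) As $n\to\infty$, $\ e_n\ge\exp\big(-(1+o(1))\sqrt{2n/3}\big)$.

The proof is in Appendix A. Its idea is to measure intervals by $dt/G_t^2$. By (1), a short cell of mass $v$ hides a better point with posterior probability about $e^{-2/v}$. The region $\{G>\varepsilon\}$ has mass about $4L$. Keeping the total risk below $\delta$ forces most of this mass into cells of mass at most about $2/\ell$, and this takes $2L\ell$ cells.

For part (b), a miss at gap $g$ costs about $g^p$, so its probability must be below about $(\varepsilon/g)^p$. Part (c) uses rare paths that linger near their maximum. They are too rare to affect $\mathbb EN$, but they force a larger mean error under a hard budget.

## 4. Algorithm BAC

BAC explores the dyadic intervals in order of depth. It bisects an interval while its gap is small compared with the square root of its length. Once the gap is large enough, it tries to certify the whole interval with one batch of queries.

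For $a\ge\varepsilon$, define
$$\Lambda(a)=\lambda+p\log\frac{\min\{a,1\}}{\varepsilon},\qquad \varphi(a)=\frac{\Lambda(a)}{2a^2},\qquad \bar\Lambda=\lambda+pL,\qquad k=\sqrt{\gamma\bar\Lambda}.$$

> **Algorithm 1: Bisect and Certify (BAC)**
>
> **Input:** accuracy $\varepsilon$, confidence level $\lambda$, exponent $p\ge0$, slack $\gamma$, integer cap $\bar n\ge1$.
>
> 1. Query $t=1$. Make $[0,1]$ active at depth $0$.
> 2. For $d=0,1,2,\dots$, let $h=2^{-d}$ and let $y_d$ be $\varepsilon$ plus the largest value observed so far. Visit each active interval $I=[s,s+h]$ of depth $d$, and set $a_I=y_d-W_s$.
>    - **Certify.** If $a_I\ge k\sqrt h$, test $I$ as follows. Cut it into $\lceil h\varphi(a_I)/(1-\gamma)^2\rceil$ equal parts and query the interior cut points. If every value observed so far in $I$ is at most $W_s+\gamma a_I$, *close* $I$.
>    - **Bisect.** If $I$ was not closed, query its midpoint and make both halves active at depth $d+1$.
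> 3. Stop when no interval remains to be visited, or as soon as $\bar n$ queries have been made. Return the best observed point.

**Confidence profile.** By (1), cells of length $1/\varphi(a)$ whose endpoints lie $a$ below the threshold carry risk $e^{-\Lambda(a)}$ each. With $p=0$, all scales receive the same confidence. With $p>0$, coarse scales receive more, because a miss there is more costly.

**Delayed certification.** Bisection stops at a mesh about $1/\gamma$ times coarser than certification requires, so it uses only an $O(\gamma)$ fraction of the queries. The test then chooses the final mesh without rounding to a power of two.

We always have $a_I\ge\varepsilon$. For $\gamma\le1/4$, a test uses at most
$$\frac{h\varphi(a_I)}{(1-\gamma)^2}\le\frac{\bar\Lambda}{2k^2(1-\gamma)^2}\le\frac1\gamma\tag{2}$$
queries. Each visit therefore uses at most $2/\gamma$ queries.

## 5. Query Complexity of Algorithm BAC

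**Theorem 2.** Let $\gamma\in(0,1/4]$, $L\ge1/\gamma$, $\lambda\ge\max\{p,\gamma^{-5}\}$ and $\bar n\le\gamma e^\lambda$. Then BAC has the following properties.

(a) $\mathbb EN\le(1+C\gamma)(2\lambda L+pL^2)$.

(b) $\mathbb P(\mathrm{reg}>\varepsilon,\ N<\bar n)\le e^{-\lambda}\,\mathbb EN$. If $p>0$, then also $\mathbb E[\mathrm{reg}^p;N<\bar n]\le C_p\varepsilon^p$.

(c) For $p>0$, there are $K,\varepsilon_0>0$, depending only on $p$ and $\gamma$, such that $\mathbb P(N=\bar n)\le\varepsilon^{2p}$ whenever $\lambda\le L$, $\bar n\ge KL^2$ and $\varepsilon\le\varepsilon_0$.

Combining this with Theorem 1 gives our main result.

**Theorem 3.** As $\varepsilon\to0$, uniformly over $\delta\in(0,1/2]$ and for each fixed $p>0$,
$$\mathcal N(\varepsilon,\delta)=(2+o(1))(1-\delta)L\ell,\qquad \mathcal N_p(\varepsilon)=(p+o(1))L^2.$$
Moreover, there is $c>0$ such that, for large $n$,
$$\exp\big(-(1+o(1))\sqrt{2n/3}\big)\le e_n\le\exp(-c\sqrt n).$$

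*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, fix $\gamma$ and let $\varepsilon$ be small.

For $\mathcal N(\varepsilon,\delta)$, take $p=0$, $\lambda=\ell+3\log\ell$ and $\bar n=\lfloor\gamma e^\lambda\rfloor$. Note that $\ell\ge\log L\to\infty$. Theorem 2(a) gives $\mathbb EN\le(2+C\gamma)L\ell$. By Theorem 2(b) and Markov's inequality,
$$\mathbb P(\mathrm{reg}>\varepsilon)\le(e^{-\lambda}+1/\bar n)\,\mathbb EN\le\frac{C\delta}{\gamma\ell^2}\le\frac\delta\ell.\tag{3}$$
Now stop without any query with probability $\delta(1-1/\ell)$, and run BAC otherwise. The failure probability is at most $\delta$, and the expected cost is multiplied by $1-\delta+o(1)$.

For $\mathcal N_p(\varepsilon)$, run BAC with accuracy $\varepsilon'=\varepsilon/L$, and put $L'=\log(1/\varepsilon')\sim L$. Take $\lambda=3\log L'$ and $\bar n=\lceil KL'^2\rceil$. Then $\mathbb EN\le(1+C\gamma)pL^2$. Since $\mathrm{reg}\le M$, parts (b) and (c) and the Cauchy–Schwarz inequality give
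$$\mathbb E\,\mathrm{reg}^p\le C_p\varepsilon'^p+(\mathbb EM^{2p})^{1/2}\varepsilon'^p\le\varepsilon^p.$$

As $\gamma$ is arbitrary, both asymptotic formulas follow. With $p=1$ and $\gamma=1/4$, the last algorithm makes at most $CL^2$ queries on every path, which proves the bound on $e_n$. ∎

## 6. Proof of Theorem 2

There are four steps. We first show that closed intervals are unlikely to hide a high value. We then count near-optimal dyadic intervals, use the count to bound the expected cost, and bound the chance of reaching the cap.

**Step 1: The good event.** If $I$ is closed at depth $d$, write $y_I=y_d$. Let $\mathcal G$ be the event that $W\le y_I$ throughout every interval $I$ that BAC closes.

No query is made in the interior of $I$ after it is closed. Thus each cell $J\subset I$ has both endpoint values at least $(1-\gamma)a_I$ below $y_I$, and $|J|\le2(1-\gamma)^2a_I^2/\Lambda(a_I)$. By (1), for $x\ge0$,
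$$\mathbb P\big(\sup\nolimits_JW>y_I+x\mid\mathcal F\big)\le e^{-\Lambda(a_I)}e^{-2x^2/|J|}.\tag{4}$$
Taking $x=0$ and summing over cells gives $\mathbb P(\mathcal G^c\mid\mathcal F)\le Ne^{-\lambda}\le\gamma$. Hence, for every nonnegative $\mathcal F$-measurable $X$,
$$\mathbb EX\le(1-\gamma)^{-1}\,\mathbb E[X;\mathcal G].\tag{5}$$
This lets us ignore the cost of runs in which BAC discards the maximizer by mistake.

If $N<\bar n$, the closed intervals cover $[0,1]$, and so
$$\mathrm{reg}\le\varepsilon+\max_{I}\max_{J\subset I}\big(\sup\nolimits_JW-y_I\big)_+.$$
On $\mathcal G$ the last term vanishes, which proves the first claim of (b). Since $|J|\le\min\{a_I,1\}^2$, integrating (4) gives
$$\mathbb E\big[(\sup\nolimits_JW-y_I)_+^p\mid\mathcal F\big]\le C_p\min\{a_I,1\}^pe^{-\Lambda(a_I)}=C_p\varepsilon^pe^{-\lambda}.$$
Summing over at most $\bar n\le e^\lambda$ cells proves the second claim.

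**Step 2: Near-optimal intervals.** Let $M_d=\max_{0\le j\le2^d}W_{j2^{-d}}$. When depth $d$ begins, each grid point $j2^{-d}$ is either an observed endpoint of an active interval or lies in a closed interval. The thresholds are nondecreasing, so
$$y_d\ge M_d\quad\text{on }\mathcal G.\tag{6}$$

For a dyadic interval $I$, put $\xi_I=(\max_IW-\min_IW)/\sqrt{|I|}$. It has the law of the range $\xi$ of $W$ on $[0,1]$, which satisfies $\mathbb P(\xi>x)\le2e^{-x^2/8}$. The next lemma is proved in Appendix B. Its factor $2$ is what produces the sharp constants.

**Lemma 1.** Let $h=2^{-d}$ and $u,v,w\ge0$. The expected number of dyadic intervals $I$ of depth $d$ with
$$\xi_I\ge u\qquad\text{and}\qquad\max\nolimits_IW\ge M_d-(v+w\xi_I)\sqrt h$$
is at most $2\,\mathbb E[(v+(w+1)\xi+2)^2;\ \xi\ge u]$.

**Step 3: Distributing the cost.** Our assumptions give $k\ge\gamma^{-2}$. The first query and a visit interrupted by the cap cost at most $1+2/\gamma\le k^2$ together. We divide the other visits into three types and bound their expected cost on $\mathcal G$.

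*Successful tests.* Spread the cost of closing $I$ uniformly over $I$. By (2), the cost per unit length is at most $\varphi(a_I)/(1-\gamma)^2$. Let $U(g)$ be the total length of the closed intervals with $a_I\le g$. The function $\varphi$ decreases to zero because $\lambda\ge p$. Hence
$$\sum_{I\text{ closed}}|I|\,\varphi(a_I)=\int_\varepsilon^\infty U(g)\,(-\varphi'(g))\,dg.\tag{7}$$

Fix $g$, let $d$ be the smallest depth with $k2^{-d/2}\le g$, and put $h=2^{-d}$. A closed interval with $a_I\le g$ has some depth $d'\ge d$. By (6), its left endpoint has value at least $M_{d'}-g\ge M_d-g$. Its ancestor at depth $d$ is therefore counted by Lemma 1 with $u=w=0$ and $v=g/\sqrt h\ge k$. It follows that
$$\mathbb E[U(g);\mathcal G]\le2h\,\mathbb E(g/\sqrt h+\xi+2)^2\le2(1+C\gamma)g^2.$$
For $g>1$ we use $U(g)\le1$. Integration by parts gives
$$\int_\varepsilon^12g^2(-\varphi'(g))\,dg+\varphi(1)\le\lambda+2\int_\varepsilon^1\frac{\Lambda(g)}g\,dg=\lambda+2\lambda L+pL^2.$$
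Since $L\ge1/\gamma$, (7) shows that successful tests cost at most $(1+C\gamma)(2\lambda L+pL^2)$.

*Bisections without a test.* Each costs one query. Here $\varepsilon\le a_I<k\sqrt h$, so $2^d<k^2/\varepsilon^2$. By (6) and Lemma 1 with $v=k$ and $u=w=0$, the expected number at depth $d$ is at most $\min\{2^d,Ck^2\}$. The sum over these depths is at most $Ck^2L$.

*Failed tests.* Put $k_d=\max\{k,\varepsilon2^{d/2}\}$. A failed test at depth $d$ has $\xi_I\sqrt h>\gamma a_I\ge\gamma k_d\sqrt h$. By (6), it is counted by Lemma 1 with $u=\gamma k_d$, $v=0$ and $w=1/\gamma$. Since $\xi$ has a finite fourth moment, the expected number of such tests is at most
$$C\gamma^{-2}(\gamma k_d)^{-2}\le C(k/k_d)^2.$$
The sum over $d$ is at most $C(L+\log k)$. Each visit costs at most $2/\gamma\le2\sqrt k$, so the total is at most $Ck^2L$.

Finally, $k^2L=\gamma\bar\Lambda L\le\gamma(2\lambda L+pL^2)$. Adding the contributions and applying (5) proves (a).

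**Step 4: Reaching the cap.** Let $A=\int_0^1(G_t+\varepsilon)^{-2}dt$. Appendix B proves the following tail bound.

**Lemma 2.** For $\varepsilon\le1$ and $x>0$, $\ \mathbb P(A>x)\le8\varepsilon^{-3}e^{-x/8}+e^{-1/(2\varepsilon^2)}$.

Let $d^*$ be the first depth with $2^{-d^*}\le\varepsilon^3$. There are at most $4\varepsilon^{-3}$ dyadic intervals of depth at most $d^*$. Let $\mathcal E$ be the event that all of them have $\xi_I\le K_0\sqrt L$ and that $A\le K_0L$. For a large enough $K_0=K_0(p)$ and small $\varepsilon$, we have $\mathbb P(\mathcal E^c)\le\varepsilon^{2p}/2$.

Work on $\mathcal G\cap\mathcal E$, and note that $k^2\le(p+1)L$. For small $\varepsilon$, every interval visited at depth $d^*$ is tested and passes, so all bisections occur at smaller depths.

A bisected interval $I=[s,s+h]$ has $a_I\le\max\{k,K_0\sqrt L/\gamma\}\sqrt h$. For $t\in I$, (6) and $\varepsilon\le a_I$ give
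$$G_t+\varepsilon\le(M-M_d)+2a_I+(W_s-W_t)\le K_1\sqrt{hL},$$
where $K_1=K_1(p,\gamma)$. The number of bisections is therefore at most
$$\int_0^1\sum_{d\ge0}2^d\,\mathbf 1\Big\{2^d\le\frac{K_1^2L}{(G_t+\varepsilon)^2}\Big\}\,dt\le2K_1^2LA\le2K_0K_1^2L^2.$$
Each bisection creates two visits, and each visit costs at most $2/\gamma$. Thus $N<KL^2$ on $\mathcal G\cap\mathcal E$ for a suitable $K$. If $\bar n\ge KL^2$, then (5) gives $\mathbb P(N=\bar n)\le2\,\mathbb P(\mathcal E^c)\le\varepsilon^{2p}$. ∎

## 7. Extension to the Matérn-1/2 Prior

The constants in Theorem 3 come from the small-scale behavior of the path, and they are unchanged under a suitable change of measure. Under $\mathbb P$, let $f=f_0+W$, where $f_0$ is independent of $W$.

**Theorem 4.** Let the prior $\mathbb Q$ of $f$ have a density $Z$ with respect to $\mathbb P$. Suppose that $Z$ is bounded above, and is bounded away from zero on each set $\{\sup|f|\le b\}$. Then the formulas for $\mathcal N(\varepsilon,\delta)$ and $\mathcal N_p(\varepsilon)$ in Theorem 3 hold under $\mathbb Q$, and $e_n=\exp(-\Theta(\sqrt n))$.

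The proof is in Appendix C. The theorem covers the centered Gaussian process with covariance $(2\beta)^{-1}e^{-\beta|s-t|}$. Indeed, with $f_0\sim N(0,1/\beta)$ under $\mathbb P$, Girsanov's theorem gives
$$Z=\sqrt2\,\exp\Big(\frac\beta2-\frac\beta2f_1^2-\frac{\beta^2}2\int_0^1f_t^2\,dt\Big).$$
Multiplying $f$ by a constant only rescales $\varepsilon$. Hence every Matérn-1/2 prior on $[0,1]$ has the same leading constants, whatever its variance and length scale.

## 8. Conclusion and Future Directions

We determined the expected query complexity of Brownian optimization to first order, both at a prescribed confidence and in $L^p$. We also found the order of the exponent under a hard budget.

The exact constant for hard budgets remains open. An optimal algorithm there must decide how much to spend on coarse scales before it knows how costly the fine scales will be. Another direction is to treat rough priors in higher dimension, where the posterior no longer splits into independent bridges.

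## Appendix A. Missing Proofs of Section 3

### A.1. A measure of difficulty

Fix $\theta\in(0,1/2)$. We use the following regularized version of $dt/G_t^2$:
$$\rho_t=|t-\tau|,\qquad H_t=\max_{s\in[0,1]:\,|s-t|\le\theta\rho_t}G_s+\theta\sqrt{\rho_t},\qquad \nu(dt)=\frac{dt}{H_t^2}.$$
Put $V(u)=\nu\{\rho\ge e^{-u}\}$ and, for $r\le1/4$,
$$\Psi_r=\frac14\int_{\rho_t\ge2r}\log\frac{\rho_t}{2r}\,\nu(dt)=\frac14\int_0^{\log(1/(2r))}V(u)\,du.$$
For a nonnegative path $R$, define similarly
$$\nu^R_\theta(dt)=\Big(\max_{|s-t|\le\theta t}R_s+\theta\sqrt t\Big)^{-2}dt.$$
If $R$ is either meander of Fact 1, the corresponding change of variables carries $\nu_\theta^R$ on $(0,1/2]$ to $\nu$.

**Lemma 3.**

(i) Let $R$ be a Bessel process of dimension $2+\alpha$ started at $0$, where $\alpha>0$. The law of $\nu_\theta^R([te^{-u},t])$ does not depend on $t$. For each $t>0$, this variable divided by $u$ converges almost surely, as $u\to\infty$, to a constant $\mu(\alpha,\theta)$. Moreover, $\mu(\alpha,\theta)\uparrow1/\alpha$ as $\theta\downarrow0$.

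(ii) Almost surely, $V(u)/u\to2\mu(1,\theta)$ as $u\to\infty$, and $\Psi_r/\log^2(1/r)\to\mu(1,\theta)/4$ as $r\to0$.

(iii) As $c\to0$, $\ \mathbb P(\inf_{\rho_t\ge r}G_t\le c\sqrt r)\to0$ uniformly in $r$.

*Proof.* In the variable $u=\log(1/t)$, the density of $\nu_\theta^R$ is bounded by $\theta^{-2}$, and by scaling it is a stationary process. Its averages converge almost surely by Birkhoff's theorem. The limit depends only on the germ of $R$ at $0$, so it is constant by Blumenthal's zero-one law. It therefore equals
$$\mu(\alpha,\theta)=\mathbb E\Big(\max_{|s-1|\le\theta}R_s+\theta\Big)^{-2}.$$
By monotone convergence, this increases to $\mathbb ER_1^{-2}=1/\alpha$ as $\theta\downarrow0$. This proves (i).

By Fact 1, the almost sure limit for $\alpha=1$ holds on both sides of $\tau$. The outer half of each side has bounded $\nu$-mass. This proves the first claim of (ii), and integration gives the second.

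For (iii), condition on $\tau$. By Fact 1, scaling and Cauchy–Schwarz, each side contributes at most $\sqrt{\pi/2}\;\mathbb P(\inf_{t\ge1}R_t\le c)^{1/2}$, where $R$ has dimension three. This tends to zero because the infimum is almost surely positive. ∎

### A.2. From cells to posterior risk

Given an algorithm with output $\hat t$ and a radius $r\le1/4$, we *pad* it as follows. After it stops, query $\hat t$, the point $1$, and all points $\hat t\pm r(1+\theta/2)^i$, $i\ge0$, that lie in $[0,1]$.

The padded algorithm makes $N^+\le N+C_\theta\log(1/r)$ queries. Let $m$ be its largest observed value, and put $\mathrm{reg}^+=M-m\le\mathrm{reg}$. From now on, the cells and $\mathcal F$ refer to the padded algorithm.

Let $\pi_J(x)$ be the right side of (1) for $y=m+x$. Define the $\mathcal F$-measurable variables
$$S=\sum_J\pi_J(\varepsilon),\qquad \Pi=\max_J\sup_{0\le x\le1}x^p\pi_J(x).$$
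The cells are conditionally independent, so
$$\mathbb P(\mathrm{reg}^+\le\varepsilon\mid\mathcal F)=\prod_J(1-\pi_J(\varepsilon))\le e^{-S}\le\frac1{1+S}.$$
Also, $\Pi\le\mathbb E[(\mathrm{reg}^+)^p\mid\mathcal F]$ by Markov's inequality. Consequently,
$$\mathbb E[S;\mathrm{reg}^+\le\varepsilon]\le\mathbb P(\mathrm{reg}>\varepsilon),\qquad \mathbb E\Pi\le\mathbb E\,\mathrm{reg}^p.\tag{8}$$

The next lemma holds path by path. It can therefore involve $\tau$ and $\nu$, even though they are not $\mathcal F$-measurable.

**Lemma 4.** Suppose that $|\hat t-\tau|\le r$. For a cell $J$, let $J'=J\cap\{\rho\ge2r\}$ and $\rho_J=\inf_{J'}\rho$.

(i) If $\nu(J')>0$, then $\nu(J')\le1/\theta$, and $\pi_J(x)\ge e^{-2/\nu(J')}$ for $0\le x\le\theta\sqrt{\rho_J}$.

(ii) If $\Pi\le(\theta\sqrt r)^p$, then $N^+\ge p\Psi_r$.

*Proof.* For $t\in J'$ we have $r\le|t-\hat t|\le3\rho_t/2$. The added grid then ensures that $|J|\le\theta|t-\hat t|/2\le\theta\rho_t$. Hence $|J|\le\theta\rho_J$ and $\rho_t\le2\rho_J$. Since $H_t^2\ge\theta^2\rho_J$, we obtain $\nu(J')\le1/\theta$.

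Each endpoint $s$ of $J$ lies within $\theta\rho_t$ of every $t\in J'$. For $x\le\theta\sqrt{\rho_J}$, it follows that
$$m+x-W_s\le G_s+\theta\sqrt{\rho_t}\le H_t.$$
The endpoint gaps in (1) thus satisfy $aa'\le H_t^2$ on $J'$. Hence $aa'\nu(J')\le|J|$, which proves (i).

For (ii), take $x=\theta\sqrt{\rho_J}$. For all $t\in J'$,
$$e^{-2/\nu(J')}\le\Pi/x^p\le(r/\rho_J)^{p/2}\le(2r/\rho_t)^{p/2}.$$
Thus $\frac p4\int_{J'}\log\frac{\rho_t}{2r}\,\nu(dt)\le1$. Summing over at most $N^+$ cells proves the claim. ∎

### A.3. Proof of Theorem 1(a) and (b)

Fix a small $\eta>0$, choose $\theta$ with $\mu(1,\theta)>1-\eta$, and pad with $r=L^2\varepsilon^2$. By Lemma 3, the event
$$\nu\{\rho\ge2r\}\ge4(1-\eta)L,\qquad\Psi_r\ge(1-\eta)L^2,\qquad\inf_{\rho_t\ge r}G_t>\sqrt L\,\varepsilon\tag{9}$$
has probability $1-o(1)$. It depends on neither the algorithm nor $\delta$. On this event, $\mathrm{reg}\le\sqrt L\,\varepsilon$ implies $|\hat t-\tau|\le r$.

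*Part (a).* By (8) and $\ell\ge\log L$,
$$\mathbb P\big(\mathrm{reg}\le\varepsilon,\ S\ge\delta e^{\eta\ell/2}\big)\le L^{-\eta/2}.$$
It therefore suffices to bound $N$ when (9) holds, $\mathrm{reg}\le\varepsilon$ and $S<\delta e^{\eta\ell/2}$.

Call a cell *heavy* if $\nu(J')>2/((1-\eta)\ell)$. For small $\varepsilon$ we have $\varepsilon\le\theta\sqrt r$. By Lemma 4(i), each heavy cell then has
$$\pi_J(\varepsilon)\ge e^{-(1-\eta)\ell}=\delta e^{\eta\ell}/L.$$
There are thus at most $Le^{-\eta\ell/2}=o(L)$ heavy cells, and each has $\nu(J')\le1/\theta$. The other cells carry mass at least $4(1-2\eta)L$, so
$$N^+\ge2(1-2\eta)(1-\eta)L\ell.$$
Padding adds only $O(L)=o(L\ell)$ queries. Since $\eta$ is arbitrary, (a) follows.

*Part (b).* By (8) and Markov's inequality, the bounds $\mathrm{reg}\le\sqrt L\,\varepsilon$ and $\Pi\le(\theta\sqrt r)^p$ both hold with probability at least $1-L^{-p/2}-(\theta L)^{-p}$. When they and (9) hold, Lemma 4(ii) gives $N\ge p(1-\eta)L^2-O(L)$. ∎

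### A.4. Proof of Theorem 1(c)

For $r=e^{-2z}$ and small $\theta$, a typical path has $\Psi_r\approx z^2$. We show that a substantially larger value is not too rare.

**Lemma 5.** For each small $\eta>0$ there is $\theta$ such that, for all large $z$ and $r=e^{-2z}$,
$$\mathbb P\Big(\Psi_r\ge\tfrac83(1-2\eta)z^2,\ \ \inf_{\rho_t\ge r}G_t\ge\sqrt r/z\Big)\ge e^{-(1/3+\eta)z}.$$

*Proof.* We use the integrals
$$\int_0^1\frac{1-x}{\sqrt x}\,dx=\frac43,\qquad\int_0^1\frac{(1-\sqrt x)^2}{\sqrt x}\,dx=\frac23.$$
For an integer $D$, put $\alpha_i=\sqrt{i/D}$ and $t_i=e^{-2zi/D}$. Fix $D$ so large that
$$\frac1D\sum_{i=1}^D\frac{1-i/D}{\alpha_i}\ge\frac43(1-\eta).$$
Then fix $\theta<1/4$ such that $\mu(\alpha_i,2\theta)>(1-\eta)/\alpha_i$ for $1\le i\le D$. Let $B$ be the set of paths $R$ with
$$\nu_\theta^R([t_i,t_{i-1}/2])\ge\frac{2z(1-\eta)}{D\alpha_i}\quad(1\le i\le D),\qquad\inf_{[r,1]}R\ge\frac{2\sqrt r}z,\qquad R_1\le z.$$

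**Step 1: Reduction to $B$.** Suppose that $\tau\in[1/3,2/3]$ and that both meanders lie in $B$. Then $G\ge\sqrt r/z$ on $\{\rho\ge r\}$. At meander times $t\ge t_i$ we have $\log(\rho/(2r))\ge2z(1-i/D)-\log6$. Hence, for large $z$,
$$\Psi_r\ge\tfrac83(1-\eta)^2z^2-O(z)\ge\tfrac83(1-2\eta)z^2.$$
Let $P_3$ be the three-dimensional Bessel law. By Fact 1 and the condition $R_1\le z$, the event just described has probability at least a constant times $(P_3(B)/z)^2$. It remains to prove that $P_3(B)\ge e^{-(1/6+o(1))z}$.

**Step 2: A law under which $B$ is typical.** Let $P^*$ be the law of the process started at $0$ that solves
$$dR_t=d\widetilde W_t+\frac{1+\alpha(t)}{2R_t}\,dt.$$
Here $\widetilde W$ is a Brownian motion, $\alpha(t)=1$ on $[0,r)$, and $\alpha(t)=\alpha_i$ on $[t_i,t_{i-1})$.

By the comparison theorem, $R$ lies between Bessel processes of dimensions $2+\alpha_1$ and $3$ started at $0$. With probability $1-o(1)$, the last two conditions of $B$ therefore hold, and $R_{t_i}\le z\sqrt{t_i}$ for all $i$.

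Fix $i$. Let $R'$ be the Bessel process of dimension $2+\alpha_i$ started at $0$ and driven by the increments of $\widetilde W$ after $t_i$. The drift is decreasing in the position, so
$$R'_{t-t_i}\le R_t\le R'_{t-t_i}+R_{t_i}\qquad(t_i\le t\le t_{i-1}).\tag{10}$$
Take $t'\in[z^3t_i,t_{i-1}/4]$ and $t=t'+t_i$. For large $z$, the window $|s-t|\le\theta t$ lies in $[t_i,t_{i-1}]$, and $\theta t\le2\theta t'$. When $R_{t_i}\le z\sqrt{t_i}$, we also have $R_{t_i}+\theta\sqrt t\le2\theta\sqrt{t'}$. Then (10) gives
$$\nu_\theta^R([t_i,t_{i-1}/2])\ge\nu_{2\theta}^{R'}([z^3t_i,t_{i-1}/4]).$$
By Lemma 3(i), the right side divided by $2z/D$ tends to $\mu(\alpha_i,2\theta)$ in probability. Thus $P^*(B)\to1$.

**Step 3: The cost of the change of law.** The two lower comparisons give, for $t\in(t_i,t_{i-1}]$,
$$E^*R_t^{-2}\le\min\Big\{\frac1{\alpha_1t},\ \frac1{\alpha_i(t-t_i)}\Big\}.$$
Use the first bound for $t\le2t_i$ and the second afterwards. By Girsanov's theorem,
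$$\mathrm{KL}(P^*\|P_3)=\frac18\int_r^1(1-\alpha(t))^2E^*R_t^{-2}\,dt\le\frac z{4D}\sum_{i=1}^D\frac{(1-\alpha_i)^2}{\alpha_i}+O(1)\le\frac z6+O(1).$$
The last step holds because $(1-\sqrt x)^2/\sqrt x$ is decreasing on $(0,1]$. Finally, the data-processing inequality gives
$$P^*(B)\log\frac1{P_3(B)}\le\mathrm{KL}(P^*\|P_3)+\log2,$$
which is the required bound on $P_3(B)$. ∎

To prove Theorem 1(c), consider an algorithm with $N\le n$. Define $z$ by $n=\frac83(1-3\eta)z^2$, pad with $r=e^{-2z}$, and take $p=1$. On the event of Lemma 5 we have $N^+\le n+O(z)<\Psi_r$ for large $n$.

By Lemma 4(ii), on this event either $|\hat t-\tau|>r$ or $\Pi>\theta\sqrt r$. In both cases $\mathrm{reg}+\Pi\ge e^{-z}/z$. By (8),
$$2\,\mathbb E\,\mathrm{reg}\ge z^{-1}e^{-(4/3+\eta)z}.$$
Since $\frac43\sqrt{3n/8}=\sqrt{2n/3}$ and $\eta$ is arbitrary, the claim follows. ∎

## Appendix B. Missing Proofs of Section 6

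**Proof of Lemma 1.** Let $(X_j)$ be a random walk started at $0$ with standard normal steps, and let $\zeta$ be a standard normal variable. Define $\psi_j(x)=\mathbb E\,\mathrm{sgn}(x+X_j)$. This function is odd, nondecreasing, and concave on $[0,\infty)$. It also satisfies $\psi_{j+1}(x)=\mathbb E\psi_j(x-\zeta)$. We first show that
$$q_j(x):=\mathbb P\big(\max_{i\le j}X_i\le x\big)\le\psi_j(x+2)\qquad(x\ge0).\tag{11}$$

The case $j=0$ is immediate. If (11) holds for $j$, then
$$q_{j+1}(x)=\mathbb E[q_j(x-\zeta);\zeta\le x]\le\psi_{j+1}(x+2)-\mathbb E[\psi_j(x+2-\zeta);\zeta>x].$$
Given $\zeta>x$, the overshoot $\zeta-x$ has density proportional to $e^{-xs-s^2/2}$ on $s>0$. It is therefore stochastically smaller than $|\zeta|$. Using $\psi_j(s)\le\psi_j(1)\max\{1,s\}$, we get
$$\mathbb E[\psi_j(x+2-\zeta)\mid\zeta>x]\ge\mathbb E\psi_j(2-|\zeta|)\ge\psi_j(1)\big(\mathbb P(|\zeta|\le1)-\mathbb E[|\zeta|;|\zeta|>2]\big)\ge0.$$
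This proves (11). In particular, $q_j(x)\le(x+2)b_j$, where $b_0=1/2$ and $b_j=\sqrt{2/(\pi j)}$ for $j\ge1$.

Now let $I=[jh,(j+1)h]$ and $n=2^d-1$. If $I$ is counted in the lemma, both of its endpoint values are at least $M_d-x\sqrt h$, where $x=v+(w+1)\xi_I$. Consider the rescaled grid walk running backward from the left endpoint, and the one running forward from the right endpoint. Both must stay at or below $x$. They have $j$ and $n-j$ steps, and they are independent of each other and of $\xi_I$. So $I$ is counted with probability at most
$$b_jb_{n-j}\,\mathbb E[(v+(w+1)\xi+2)^2;\xi\ge u].$$

It remains to check that $\sum_{j=0}^nb_jb_{n-j}\le2$. This is clear for $n=0$. For $n\ge1$,
$$b_jb_{n-j}\le\frac2\pi\int_{[j-\frac12,\,j+\frac12]\cap[0,n]}\frac{ds}{\sqrt{s(n-s)}}.$$
For $0<j<n$ this follows from convexity of the integrand. For $j\in\{0,n\}$, the left side is $1/\sqrt{2\pi n}$ and the right side is at least $2\sqrt2/(\pi\sqrt n)$. The right sides sum to $2$. ∎

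**Proof of Lemma 2.** Fix $y\ge\varepsilon/2$ and let $Y_t=y-W_t$. By Itô's formula,
$$\sqrt{Y_t}\,\exp\Big(\frac18\int_0^tY_s^{-2}\,ds\Big),$$
stopped when $Y$ reaches $\varepsilon/4$, is a nonnegative local martingale. Its expectation at time $1$ is thus at most $\sqrt y$.

On the event $\{M+\varepsilon/2\le y\le M+\varepsilon\}$, we have $\varepsilon/2\le Y_t\le G_t+\varepsilon$ for all $t$. Markov's inequality gives
$$\mathbb P(A>x,\ M+\varepsilon/2\le y\le M+\varepsilon)\le\sqrt{2y/\varepsilon}\;e^{-x/8}.$$
If $M\le1/\varepsilon$, this event occurs for some multiple $y\le2/\varepsilon$ of $\varepsilon/2$. There are at most $4/\varepsilon^2$ such multiples. Summing over them and adding $\mathbb P(M>1/\varepsilon)\le e^{-1/(2\varepsilon^2)}$ proves the lemma. ∎

## Appendix C. Missing Proof of Section 7

**Upper bounds.** Query $f_0$ and run BAC on $f-f_0$ with the parameters in the proof of Theorem 3, at first without the random early stop. Let $n^*$ be $2L\ell$ or $pL^2$, according to the criterion.

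Under $\mathbb P$ we have $\mathbb EN\le(1+C\gamma)n^*$. Theorem 1, together with (3) in the first case, gives $\mathbb E(n^*-N)_+=o(n^*)$. Hence $\mathbb E(N-n^*)_+\le(C\gamma+o(1))n^*$, and
$$\mathbb E_{\mathbb Q}N\le\big(1+C\gamma\|Z\|_\infty+o(1)\big)n^*.$$
Under $\mathbb Q$, the failure probability in (3) is at most $\|Z\|_\infty\delta/\ell$. We may therefore stop early with probability $\delta(1-\|Z\|_\infty/\ell)$. For the second criterion, the $p$-th moment of the regret is at most $C_p\|Z\|_\infty(\varepsilon/L)^p\le\varepsilon^p$. The hard cap of order $L^2$ is unaffected. Since $\gamma$ is arbitrary, all three upper bounds follow.

**Lower bounds.** Take an algorithm that meets the required guarantee under $\mathbb Q$. Reveal $f_0$ to it for free, and analyze its padded version under $\mathbb P$, treating $f_0$ as part of the seed. Let $\Gamma_b=\{\sup|f|\le b\}$, and let $c_b>0$ be a lower bound for $Z$ on $\Gamma_{b+2}$. We derive a version of (8) on $\Gamma_b$.

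Suppose that all observed values lie in $[-b,b]$; otherwise $\mathbb P(\Gamma_b\mid\mathcal F)=0$. Let $y=m+x$ with $0\le x\le1$, and let a cell $J$ have endpoint gaps $a,a'$ below $y$. With $\phi$ the $N(0,|J|)$ density, (1) reads $\pi_J(x)=\phi(a+a')/\phi(a-a')$.

A bridge that reaches $y$ and leaves $[-b-2,b+2]$ must either reach $b+2$, or reach both $y$ and $-b-2$ in one of two orders. By reflection, each of these three events has probability at most
$$\frac{\phi(a+a'+2)}{\phi(a-a')}\le e^{-2}\pi_J(x).$$
So with probability at least $\pi_J(x)/2$, the bridge exceeds $y$ and stays in $[-b-2,b+2]$.

For $x=\varepsilon$, intersect this event with the event that all other cells stay in $[-b,y]$. The resulting events are disjoint for different $J$, which gives
$$\tfrac12S\;\mathbb P(\mathrm{reg}^+\le\varepsilon,\ \Gamma_b\mid\mathcal F)\le\mathbb P(\mathrm{reg}^+>\varepsilon,\ \Gamma_{b+2}\mid\mathcal F).$$
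For general $x$, intersect it instead with the event that all other cells stay in $[-b,b]$. This gives
$$\tfrac12\Pi\;\mathbb P(\Gamma_b\mid\mathcal F)\le\mathbb E[(\mathrm{reg}^+)^p\,\mathbf 1_{\Gamma_{b+2}}\mid\mathcal F].$$

Take expectations and use $Z\ge c_b$ on $\Gamma_{b+2}$. Under the first criterion, we obtain
$$\mathbb E[S;\ \mathrm{reg}^+\le\varepsilon,\ \Gamma_b]\le2\delta/c_b.$$
Under the second, we obtain
$$\mathbb E[\Pi;\Gamma_b]\le2\varepsilon^p/c_b,\qquad\mathbb E[\mathrm{reg}^p;\Gamma_b]\le\varepsilon^p/c_b.$$

Up to constant factors, these are the only properties of the algorithm used in Appendix A.3. Hence the events in Theorem 1(a) and (b), intersected with $\Gamma_b$, have $\mathbb P$-probability $o(1)$. Since $Z$ is bounded, the same holds under $\mathbb Q$. Letting $b\to\infty$ proves the lower bounds on $\mathcal N(\varepsilon,\delta)$ and $\mathcal N_p(\varepsilon)$. The bound on $\mathcal N_1(\varepsilon)$ then gives $e_n\ge\exp(-(1+o(1))\sqrt n)$. ∎
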